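# Rounds Buy Robustness in Federated Multi-armed Bandits Under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated multi-armed bandits (FMAB), a server seeks the arm that is best on average over heterogeneous clients. If a fraction $\lambda$ of the clients is Byzantine, arms closer than a discernibility margin $\omega$ cannot be ranked. We determine the cost of finding a $\beta$-optimal arm in $r$ communication rounds when $\beta$ is a fixed multiple of this margin. Suppose that rewards are nonnegative, local means are at most one, and the population variance is bounded. For any fixed number of arms and non-integer $r\beta/\omega>r$, the optimal sample complexity is

$$\beta^{-2-1/\lfloor r\beta/\omega\rfloor}$$

up to one logarithmic factor. Rounds and tolerance thus matter only through their product. If either the heterogeneity or the attack is removed, one round and $O(\beta^{-2})$ samples suffice. We obtain the exact exponent under every moment assumption of order above one. For two arms with Gaussian model and sampling noise, we show that coming within $\epsilon$ of the margin costs $\widetilde\Theta(\epsilon^{-2-1/(2r)})$ samples. The upper bounds come from a one-bit voting algorithm, Fed-Audit. The lower bounds allow unlimited replies and adaptive clients.

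**Impact Statement.** Designers of federated systems usually regard communication rounds as overhead. This work shows that rounds are also a defense, because they make a client answer before it knows what it will be asked next. We quantify how many samples each round saves, and give a simple auditing rule that achieves this saving.

## I. Introduction

In a multi-armed bandit (MAB) problem, a learner samples $K$ arms with unknown reward distributions. In $(\beta,\delta)$-probably approximately correct (PAC) best arm identification, it must return an arm within $\beta$ of the best one with probability at least $1-\delta$ [2]. Order $\beta^{-2}$ samples per arm suffice, even if rewards have only finite variance [3].

FMAB [4] distributes this task over clients whose local models are random variations of a global model. No single client can identify the globally best arm, so the server has to rely on many reports.

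Saday, Demirel, Yıldırım and Tekin [1] asked how to handle heterogeneity, limited communication and Byzantine clients together. Their median-of-means (MoM) algorithm works above a discernibility margin of order $\sqrt\lambda$, where it can finish in one round. They left reducing the margin for future work.

We ask whether the three requirements remain compatible near the smallest possible margin. They do not: there is a polynomial price, and we determine its exponent. Our contributions are as follows.

- We propose Fed-Audit, which splits the reward range into $n$ bands and uses $r$ rounds to limit the adversary's effect to $n\omega/r$ (Section IV, Theorem 1).
- We prove that no protocol has a better exponent (Theorems 2 and 3). Every additional round lowers the optimal exponent, even with two arms. Corollary 1 gives the number of rounds needed to make robustness nearly free.
- We establish a strict round hierarchy with Gaussian noises, a special case of the model in [1] (Theorem 4).

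## II. Related Work

**Table I. Comparison of work on best arm identification**

| Study | Heterogeneous clients | Adversary | Round lower bound |
|---|---|---|---|
| Altschuler et al. [5] | no | corrupts pulls | none |
| Mitra et al. [6] | distinct arm sets | Byzantine | none |
| Karpov and Zhang [7] | yes | none | for gap-dependent speedup |
| Saday et al. [1] | yes | Byzantine | none |
| This work | yes | Byzantine | tight worst-case exponent |

### A. Federated Learning

Error floors under contamination are classical [8], [9], and they persist in heterogeneous Byzantine learning [10]. We claim no novelty for the values of the margins used here.

Learning from untrusted batches [11] has been extended to unequal batch sizes [12], finite variance with bounded mean shifts [13], and general moment conditions [14]. In these estimation results the batch sizes are given. Honest sources either share a distribution, or their spread enters the error in full. Here heterogeneity must be averaged out, and the server decides who samples, how much, and when.

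### B. Federated Multi-armed Bandits

The round lower bounds of collaborative bandits [7], [15] reflect the need to learn unknown gaps. Ours have a different cause. Fed-Audit draws its whole schedule in advance and uses rounds only to keep that schedule secret.

We borrow several ideas. Sampling expensive corrections less often is multilevel Monte Carlo [16], [17]. The exponents $3$ and $5/2$ are familiar from nested simulation and infinite-armed bandits without an adversary [18]–[20], and our Gaussian clients stop early as in [18]. Logarithmic weights follow [21], [22]. Requiring an answer before a random challenge is the principle of interactive proofs [23]. Our attack is a multi-round relative of Huber's least favorable pairs [24].

### C. Motivating Example

A platform compares promotions across stores. Revenue has finite variance, but some stores earn mainly from rare large orders, and orders of size up to $1/\beta$ matter. To limit a liar's influence, the server must insist on bounded reports. An honest store then needs about $1/\beta$ observations to make its report, and $\beta^{-2}$ stores are needed. The cost is $\beta^{-3}$.

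Now split orders at size $\beta^{-1/2}$. Small orders need $\beta^{-2}$ stores with $\beta^{-1/2}$ observations each. Large orders matter at few stores, so they need only $\beta^{-3/2}$ stores with $\beta^{-1}$ observations each. The cost falls to $\beta^{-5/2}$, but liars can inflate both estimates, which doubles the margin.

A second round repairs this. Each store reports on small orders before learning whether it will be asked about large ones, and its two reports share one cap.

## III. Problem Formulation

### A. Federated MAB Setup

There are $K\ge2$ arms. The server recruits $M$ clients. Client $m$ has a local model $(\nu_{m,k})_{k\in[K]}$, also called its *type*, drawn independently from an unknown distribution $F$. Dependence across arms is arbitrary. Pulling arm $k$ gives an independent reward from $\nu_{m,k}$, with local mean $\mu_{m,k}$.

The global mean is $\mu_k=\mathbb E\mu_{m,k}$. An arm $k$ is $\beta$-optimal if $\mu_k\ge\max_j\mu_j-\beta$. Except in Theorem 4, we assume the following for known $a>0$ and $V\ge1$.

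**Assumption 1.** Rewards are nonnegative and $\mu_{m,k}\le1$. On each arm, the reward $X$ of a random client satisfies $\mathbb EX^{1+a}\le V$.

This replaces the subgaussian assumptions of [1]. The case $a=1$ is finite variance. The moment is averaged over the population, so some clients may be much noisier than others. Our lower bound uses this freedom.

An *$r$-round protocol* first fixes $M$. In each round the server sends every client an instruction, chosen using private coins and all earlier replies. An instruction is a local procedure, possibly randomized, that chooses arms and decides when to stop using everything the client has seen. It may also be "do nothing." Replies have unlimited length, and honest clients talk only to the server. We require that instructions form a countable set and that each has some finite bound on its pulls.

### B. Byzantine Clients

**Assumption 2.** At most $\lambda M$ clients are Byzantine, where $\lambda\in(0,1/2)$ is known. This set is fixed before the types and the server's coins are drawn.

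Byzantine clients collude and reply arbitrarily. They know all honest types and rewards and every message sent so far. They do not know the server's unrevealed coins. Under Assumption 1, the discernibility margin is

$$\omega:=\frac{\lambda}{1-\lambda}.$$

### C. Sample Complexity

A protocol is $(\beta,\delta)$-PAC if it returns a $\beta$-optimal arm with probability at least $1-\delta$ for every instance and attack. Its sample complexity is the worst-case expected number of pulls by honest clients. Let $N_r(\beta,\delta)$ be the infimum over $r$-round PAC protocols. Our exponents involve

$$G_n:=a+a^2+\dots+a^n .$$

## IV. Fed-Audit Algorithm

Let $\beta\le1$, and choose an integer $n\ge r$ such that $\epsilon:=\beta-n\omega/r>0$. Set

$$A=(8V/\epsilon)^{1/G_n},\qquad \kappa=\frac{\epsilon}{4\beta},\qquad L=\frac{3}{\kappa^2}\log\frac{8n}{\epsilon},\qquad x=\log\frac{2K}{\delta}.$$

Define $u_0=1$, $u_i=Au_{i-1}^a$ and $q_i=u_{i-1}^{-a}$. Then $u_i^a=A^{G_i}$, so $u_i$ increases and $q_i$ decreases. The *bands* are $I_1=[0,u_1]$ and $I_i=(u_{i-1},u_i]$ for $2\le i\le n$.

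### A. Client Side

For each arm, an honest client draws a threshold uniformly from $[0,1+\kappa]$ and keeps a running total, initially zero. When queried on band $i$, it pulls each arm $\lceil Lu_i\rceil$ fresh times. It adds the sample mean of $X\mathbf 1\{X\in I_i\}$ to that arm's total. It *votes* for the arm when the total first exceeds the threshold. A reply is therefore one bit per arm.

### B. Server Side

**Algorithm 1: Fed-Audit (server side)**

1. Recruit $M=\lceil400n^2Vx/(r\epsilon^2)\rceil$ clients. Set $s=\sqrt{x/(rVM)}$ and $S_k=0$ for all $k$.
2. For each client $m$, independently pick $r$ cyclically consecutive bands with a uniform starting point. Sort them as $i_1<\dots<i_r$. Also draw a secret $Z_m$ uniformly from $[0,1]$.
3. In round $j=1,\dots,r$, query client $m$ on its band $i_j$ if $Z_m\le q_{i_j}$. If a queried client votes for arm $k$ for the first time, add $\log(1+s/q_{i_j})$ to $S_k$.
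4. Return an arm maximizing $S_k$.

A late vote weighs more than an early one, but a client who waits may never be queried again. We show next that these two effects cancel.

## V. Theoretical Analysis

### A. Preliminary Technical Results

The first lemma applies to any scheme of the following form. Clients receive i.i.d. lists of probabilities $1\ge q_{(1)}\ge\dots\ge q_{(r)}>0$. Client $m$ is queried in round $j$ if $Z_m\le q_{(j)}$. A first vote in round $j$ adds $\log(1+s/q_{(j)})$ to a score $S$. Honest clients follow a common local rule.

**Lemma 1 (Audited votes).** *Let $J$ be the round in which an honest client would vote if always queried, with $J=\infty$ if there is none. Let $p=\mathbb P(J\le r)$, and suppose $\mathbb E[\mathbf 1\{J\le r\}/q_{(J)}]\le\Gamma$. Set $s=\sqrt{x/(\Gamma M)}$ and $e_M=2\sqrt{\Gamma x/M}$. If $\lambda'M$ clients are Byzantine, then with probability at least $1-2e^{-x}$,*

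$$(1-\lambda')p-e_M\le\frac{S}{sM}\le(1-\lambda')p+\lambda'+e_M .$$

*Proof.* The contributions $g$ of honest clients are independent and satisfy

$$\mathbb Ee^{g}=1+sp,\qquad \mathbb Ee^{-g}=1-\mathbb E\frac{s\mathbf 1\{J\le r\}}{1+s/q_{(J)}}\le1-sp+s^2\Gamma .$$

Byzantine contributions are nonnegative, so Markov's inequality applied to $e^{-S}$ gives the lower bound.

For the upper bound, condition on all randomness except the secrets of the Byzantine clients. Give each such client a potential after round $j$, equal to

- $e^{g}$ if it has voted;
- $1+s/q_{(j)}$ if it was queried in round $j$ and has not voted;
- $1$ otherwise.

Initially $q_{(0)}=1$ and the potential is $1+s$. Only the second kind of potential can change. Given the adversary's view, such clients are queried again independently, each with probability $q_{(j+1)}/q_{(j)}$. The potential of a queried client becomes $1+s/q_{(j+1)}$ *whether or not it votes*. That of an unqueried client becomes $1$.

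The product of the potentials is therefore a martingale under every attack. Each final potential is at least $e^g$, so $\mathbb Ee^S\le\exp\big(sM((1-\lambda')p+\lambda')\big)$. Apply Markov's inequality again. ∎

We turn to lower bounds. Call two instances $F^+,F^-$ *conflicting* if no arm is $\beta$-optimal in both. We use the following consequence of data processing: if $P(E)\ge1/2$, then

$$\mathrm{KL}(P\|Q)\ge\tfrac12\log\frac1{4Q(E)}.\tag{1}$$

**Lemma 2 (Number of clients).** *If two conflicting instances have total variation distance $p\in(0,1)$, every $(\beta,\delta)$-PAC protocol satisfies*

$$\log\frac1{8\delta}\le\frac{2M\,(p-\omega+4/M)_+^2}{p(1-p)}.$$

The proof is in the Appendix.

**Remark 1.** Let a fraction $\omega$ of the clients always receive reward one from arm 1, and let all other rewards be zero. Compare this instance with its mirror image on arm 2. Lemma 2 shows that $\beta<\omega$ is unattainable for small $\delta$.

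The next lemma is our main tool. It considers instances that differ at $n+1$ scales, where scale $i$ becomes visible only after $t_i$ pulls. The adversary can afford to hide only about $r$ of them. This is enough, because a client's $r$ replies can end at no more than $r$ scales, and skipping a scale is expensive.

A *procedure* is any rule by which one client pulls arms. Its *record* lists the client's coins, arms and rewards, and $\tau$ is its number of pulls. Write $P_U$ for the law of the record when the type is drawn from $U$. For a signed measure $H$, let $\|H\|$ be the total mass of $|H|$.

**Lemma 3 (Hiding scales).** *Let $\lambda_0,\eta,b,\gamma\in(0,1)$, let $w_i,v_i>0$, and let $0<t_0<\dots<t_n$ with $n\ge1$. Let $\circ$ be a type and let $F^\pm,B,U_0^\pm,\dots,U_n^\pm$ be distributions of types. Assume that reward laws have densities with respect to a common measure, and that a record with zero likelihood under $B$ has zero likelihood under every type involved. Suppose that for all $i$:*

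*(a) $(1-\lambda_0)F^\pm\ge bB$ and $B\ge w_i(U_i^++U_i^-)$.*

*(b) $(1-\lambda_0)(F^+-F^-)=H+\eta\sum_{i=0}^n(U_i^+-U_i^-)$, where*
$$\tfrac12\|H\|+\eta\big(r+(n+1)(r+4)\gamma\big)\le\lambda_0 .$$

*(c) $\mathrm{TV}(P_{U_i^\pm},P_\circ)\le\gamma$ for every procedure making at most $t_i$ pulls.*

*(d) $P_B(\tau>t_i)\ge v_iP_\circ(\tau>t_i)$ for every procedure.*

*Suppose also that $F^\pm$ are conflicting, $\delta\le1/16$, and $\mathbb P(\mathrm{Bin}(M,\lambda_0)>\lambda M-1)\le\delta$. Then every $r$-round protocol with $M$ clients that is $(\beta,\delta)$-PAC on $F^\pm$ has sample complexity at least*

$$\frac{b^2\gamma^2A_*}{8n^2\eta^2}\log\frac1{8\delta},\qquad A_*:=\min_{0\le i<n}w_iv_{i+1}t_{i+1}.$$

The proof is in the Appendix.

### B. $(\beta,\delta)$-PACness, Sample Complexity and Round Complexity

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, Fed-Audit is $(\beta,\delta)$-PAC and uses $r$ rounds. For an absolute constant $C$, its sample complexity is at most*

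$$CKVn^2\Big(\frac\beta\epsilon\Big)^2\frac{(8V/\epsilon)^{1/G_n}}{\epsilon^2}\,\log\frac{8n}\epsilon\,\log\frac{2K}\delta .$$

*Proof.* Fix an arm $k$, and let $c_i=\mathbb E[X\mathbf 1\{X\in I_i\}]$ for a random client. Assumption 1 gives

$$c_i\le Vq_i,\qquad 0\le\mu_k-\sum_ic_i\le Vu_n^{-a}=\epsilon/8 .$$

Each band belongs to a client's list with probability $r/n$. Given the list, an always-queried client votes on band $i$ with probability at most $c_i$. Hence Lemma 1 applies with $\Gamma=rV$, and $e_M\le r\epsilon/(10n)$.

Let $T$ be the final total of an always-queried client. Then $\mathbb ET=(r/n)\sum_ic_i$, and its voting probability is $p_k=\mathbb E\min\{T,1+\kappa\}/(1+\kappa)$.

Given the type and list, $T$ is a sum of independent terms in $[0,1/L]$ with total mean at most one. Thus $\mathbb Ee^{yT}\le\exp(L(e^{y/L}-1))$ for $y\ge0$. Taking $y=L\log(1+\kappa)\ge1$ gives

$$\mathbb E(T-1-\kappa)_+\le\mathbb Ee^{y(T-1-\kappa)}\le e^{-L\kappa^2/3}=\frac\epsilon{8n}.$$

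Consequently,

$$\mu_k-\frac\epsilon4\le\frac{n(1+\kappa)}r\,p_k\le\mu_k .\tag{2}$$

With probability at least $1-\delta$, Lemma 1 holds for all arms. The returned arm $\hat k$ and a best arm $k^*$ then satisfy $(1-\lambda')(p_{k^*}-p_{\hat k})\le\lambda'+2e_M$. So $p_{k^*}-p_{\hat k}\le\omega+4e_M$. By (2) and $\kappa\le1/4$,

$$\mu_{k^*}-\mu_{\hat k}\le\frac{n\omega}r+\kappa\beta+\frac{5n}re_M+\frac\epsilon4\le\frac{n\omega}r+\epsilon=\beta .$$

Finally, $q_iu_i=A$, so the expected number of requested pulls is $KM(r/n)\sum_iq_i\lceil Lu_i\rceil\le2KMrLA$. ∎

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $n\ge r$, $\rho\in(0,1/2]$ and $\delta\le1/16$. If $\beta=(1-\rho)(n+1)\omega/r$ and $\beta\le c\rho^2/n$, then under Assumptions 1 and 2,*

$$N_r(\beta,\delta)\ge\frac{c\rho^3}{n^7}\,\frac{(8\beta)^{-1/G_n}}{\beta^2}\,\log\frac1{8\delta}.$$

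*Proof.* We may assume $\beta<1/8$. Define $\lambda_0$, $\eta$ and $\gamma$ by

$$\frac{\lambda_0}{1-\lambda_0}=\Big(1-\frac\rho2\Big)\omega,\qquad\eta=\Big(1-\frac\rho2\Big)\frac{\lambda_0}r,\qquad\gamma=\frac\rho{2(n+1)(r+4)}.$$

Then $\lambda-\lambda_0\ge\rho\lambda/4$, $(n+1)\eta\le2\beta$ and $\gamma\ge\rho/(20n^2)$.

*The number of clients.* Suppose that at each client exactly one of arms 1 and 2 always pays one, and that it is arm 1 with probability $1/2\pm\beta$. Other rewards are zero. These two instances conflict and have divergence $O(\beta^2)$ per client. By (1), $M=\Omega(\beta^{-2}\log(1/\delta))$ even without an attack.

Since $\lambda\ge\beta/(4n)$, we get $\rho^2\lambda M=\Omega(c^{-1}\log(1/\delta))$. For small $c$, Bernstein's inequality gives the binomial condition of Lemma 3.

*The instances.* Put $A=(8\beta)^{-1/G_n}$, $u_0=1$ and $u_i=Au_{i-1}^a$. Type $\circ$ has all rewards zero. For $0\le i\le n$, let $U_i^+$ be the point mass on the type whose arm 1 pays $u_i$ with probability $1/u_i$, all other rewards being zero. Define $U_i^-$ likewise with arm 2.

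Let $B$ give mass $w_i=u_i^{-a}/(4(n+1))$ to each of these two types. Its remaining mass, at least $1/2$, is on $\circ$. Set

$$(1-\lambda_0)F^\pm=bB+\eta\sum_{i=0}^nU_i^\pm,\qquad b=1-\lambda_0-(n+1)\eta\ge\tfrac14 .$$

All local means are zero or one. On each arm,

$$\mathbb EX^{1+a}\le\sum_i(w_i+2\eta)u_i^a\le\tfrac14+4\beta u_n^a=\tfrac34,$$

so Assumption 1 holds. Under $F^+$, arm 1 exceeds every other arm by at least

$$\frac{(n+1)\eta}{1-\lambda_0}=\Big(1-\frac\rho2\Big)^2\frac{(n+1)\omega}r>\beta .$$

By symmetry, the instances conflict.

*The conditions.* Condition (a) holds by construction. Condition (b) holds with $H=0$, because $\eta(r+\rho/2)\le\lambda_0$. Take $t_i=\gamma u_i$. Under $U_i^\pm$, the first $t_i$ pulls show a nonzero reward with probability at most $\gamma$, which gives (c). Condition (d) holds with $v_i=1/2$.

Thus $A_*=\gamma A/(8(n+1))$. Substituting this and $n\eta\le2\beta$ in Lemma 3 proves the claim. ∎

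The two bounds meet in our main result.

**Theorem 3 (Optimal trade-off).** *Fix $K,a,V,r$ and $z>1$ such that $rz$ is not an integer. Let $\beta=z\omega$ and $n=\lfloor rz\rfloor$. For all sufficiently small $\lambda$ and all $\delta\le1/16$,*

$$c\,\beta^{-2-1/G_n}\log\frac1\delta\;\le\;N_r(\beta,\delta)\;\le\;C\,\beta^{-2-1/G_n}\log\frac1\beta\,\log\frac1\delta,$$

*where $c,C>0$ depend only on the fixed parameters. For finite variance, $G_n=\lfloor r\beta/\omega\rfloor$.*

*Proof.* Apply Theorem 1 with $\epsilon=\beta(1-n/(rz))$ and Theorem 2 with $\rho=1-rz/(n+1)$. ∎

**Table II. Optimal exponent of $1/\beta$ under finite variance**

| | $\beta=1.1\omega$ | $\beta=1.6\omega$ | $\beta=2.1\omega$ |
|---|---|---|---|
| $r=1$ | $3$ | $3$ | $5/2$ |
| $r=2$ | $5/2$ | $7/3$ | $9/4$ |
| $r=3$ | $7/3$ | $9/4$ | $13/6$ |

**Remark 2.** As $n\to\infty$, the exponent decreases to $2+1/G_\infty=\max\{2,1+1/a\}$, which is the centralized exponent [3]. Without Byzantine clients, one round attains it: request one pull per arm from each client and apply MoM. With identical clients and $\lambda\le1/4$, one round also attains it: let $O(\log(K/\delta))$ clients estimate each mean on their own, and take medians. The polynomial price arises only when heterogeneity, attacks and a round limit are all present.

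**Corollary 1 (Rounds needed for nearly free robustness).** *Fix $K,a,V$, $\delta\le1/16$ and $z=\beta/\omega>1$, and let $\ell=\log(1/\beta)\to\infty$. The least $r$ with $N_r(\beta,\delta)\le\beta^{-2-1/G_\infty}\ell^4$ is $\Theta(\ell/\log\ell)$ if $a=1$, and $\Theta(\log\ell)$ otherwise.*

*Proof.* The difference $d_n=1/G_n-1/G_\infty$ equals $1/n$ if $a=1$, and is $\Theta(\min\{a,1/a\}^n)$ otherwise. Theorem 1 with $n=r$ exceeds the centralized rate by a factor $O(r^2e^{d_r\ell}(\ell+\log r))$. This gives sufficiency, with $r=\lceil\ell/\log\ell\rceil$ and $r=O(\log\ell)$ respectively.

For necessity we may assume $r\le\ell$. Apply Theorem 2 with $n+1=\lfloor2rz\rfloor$, so that $\rho\in[1/4,1/2]$. It forces $d_n\ell=O(\log\ell)$, which gives the stated orders. ∎

Rounds also matter without heavy tails. Consider two arms with independent $\mathcal N(0,\sigma_c^2)$ model noise and $\mathcal N(0,\sigma^2)$ sampling noise, the noise model simulated in [1]. Huber's bound for the median [8] gives the margin

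$$\omega_G=\sqrt2\,\sigma_c\,\Phi^{-1}\!\Big(\frac1{2(1-\lambda)}\Big).$$

**Theorem 4 (Gaussian clients).** *In this model, fix $\lambda,\sigma,\sigma_c>0$ and $r$. For all sufficiently small $\epsilon$ and $\delta$,*

$$c\,\epsilon^{-2-\frac1{2r}}\log\frac1\delta\;\le\;N_r(\omega_G+\epsilon,\delta)\;\le\;C\,\epsilon^{-2-\frac1{2r}}\log\frac1\epsilon\,\log\frac1\delta,$$

*where $c,C>0$ depend only on the fixed parameters.*

The proof, given in the Appendix, uses the same three lemmas.

## VI. Conclusion and Future Work

We determined the sample complexity exponent of Byzantine federated best arm identification as a function of the rounds, the tolerance and the moment order. Doubling the number of rounds has the same effect on the exponent as doubling the tolerance.

Three gaps remain: one logarithmic factor, the behavior at integer values of $r\beta/\omega$, and the optimal dependence on a growing number of arms. Fed-Audit also needs the Byzantine set to be fixed in advance. Corruption chosen after the audits are announced is a separate problem.

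## Appendix

### Proof of Lemma 2

Write $F^\pm=(1-p)F^0+pW^\pm$, and place $f=\lfloor\lambda M\rfloor$ Byzantine clients uniformly at random. Let $Z\sim\mathrm{Bin}(M-f,p)$ count the honest types drawn from $W^\pm$. If $Z\le f$, the adversary has $Z$ randomly chosen Byzantine clients imitate $W^\mp$ and the others imitate $F^0$. On this event the server's view has the same law under both instances. Hence $\mathbb P(Z\le f)\le2\delta$.

Let $p_0=f/(M-f)$, so that $p_0\ge\omega-4/M$. A $\mathrm{Bin}(M-f,p_0)$ variable has integer mean $f$, and is therefore at most $f$ with probability at least $1/2$. If $p\le p_0$, this forces $\delta\ge1/4$ and the claim is trivial. Otherwise, apply (1) to the two binomial laws. Their divergence is at most $M(p-p_0)^2/(p(1-p))$. ∎

### Proof of Lemma 3

We may assume that honest clients return their entire records. We first consider one client. An *interrogation* $\pi$ is a deterministic rule that chooses each instruction from this client's earlier record. Let $\tau_j$ be the number of pulls through round $j$, with $\tau_0=0$.

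For a signed measure $U$ on types, let $\Lambda_U(j)$ be the likelihood of the record through round $j$ under $U$, divided by its likelihood under $B$. This function of the record is linear in $U$ and does not depend on $\pi$. It is a $P_B$-martingale under every $\pi$. Put $D_i=\Lambda_{U_i^+}-\Lambda_{U_i^-}$.

For $i<n$, say that scale $i$ is *released* at the start of the first round $j$ in which both of the following hold:

$$\Lambda_{U_i^+}(j-1)+\Lambda_{U_i^-}(j-1)\le\Lambda_\circ(j-1)/\gamma,\tag{3}$$

$$P_\circ(\tau_j>t_{i+1}\mid\text{past record, new instruction})\ge\gamma.\tag{4}$$

In that case set $T_i=j-1$. Set $T_i=r$ if there is no release, and set $T_n=r$. Each $T_i$ is a stopping time under every $\pi$. The adversary will cancel the martingale

$$Y(j)=\Lambda_H(j)+\eta\sum_{i=0}^nD_i(j\wedge T_i).$$

It has $Y(0)=0$, and $Y(j)$ depends only on the instructions and record through round $j$.

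**Step 1: $\mathbb E_B|Y(r)|\le2\lambda_0$ under every $\pi$.** The quantity $\mathbb E_B|D_i(T_i)|$ equals $\|P_{U_i^+}-P_{U_i^-}\|$ for the record stopped after round $T_i$. Let $E=\{\tau_{T_i}\le t_i\}$. Apply (c) to the procedure that follows $\pi$ through round $T_i$ but aborts rather than exceed $t_i$ pulls. For each sign,

$$\big\|(P_{U_i^\pm}-P_\circ)|_E\big\|+P_{U_i^\pm}(E^c)\le2\gamma+P_\circ(E^c).$$

Adding the two inequalities gives

$$\tfrac12\mathbb E_B|D_i(T_i)|\le2\gamma+P_\circ(\tau_{T_i}>t_i).\tag{5}$$

Next, for $i<n$,

$$P_\circ(\tau_{T_i}>t_{i+1})\le(r+2)\gamma.\tag{6}$$

Indeed, $(\Lambda_{U_i^+}+\Lambda_{U_i^-})/\Lambda_\circ$ is a nonnegative $P_\circ$-supermartingale starting at $2$. By the maximal inequality, the probability that (3) ever fails is at most $2\gamma$. If (3) never fails and $\tau_{T_i}>t_{i+1}$, then in some round $j$ condition (4) failed and yet $\tau_j>t_{i+1}$. This has probability at most $r\gamma$.

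Put $t_{n+1}=\infty$. The intervals $(t_i,t_{i+1}]$ are disjoint, and each $\tau_{T_i}$ belongs to $\{0,\tau_1,\dots,\tau_r\}$. Hence on every record,

$$\sum_{i=0}^n\mathbf 1\{t_i<\tau_{T_i}\le t_{i+1}\}\le r.\tag{7}$$

Combining (5)–(7) with (b),

$$\tfrac12\mathbb E_B|Y(r)|\le\tfrac12\|H\|+\eta\big(r+n(r+2)\gamma+2(n+1)\gamma\big)\le\lambda_0 .$$

**Step 2: one pair of attacks works for all interrogations.** Define $W(r)=|Y(r)|$ and, backward in $j$,

$$W(j-1)=\sup_\iota\,\mathbb E_B[W(j)\mid\text{past record, instruction }\iota].$$

The supremum is over a countable set, so $W$ is measurable. It is finite because it is dominated by the martingale $\Lambda_{|H|}(j)+\eta\sum_i\Lambda_{U_i^++U_i^-}(j\wedge T_i)$. Jensen's inequality gives $W\ge|Y|$. Choosing a nearly maximizing instruction at each record defines an interrogation, so Step 1 gives $W(0)\le2\lambda_0$.

With $\iota_h$ the instruction actually received in round $h$, set

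$$\overline W(j)=2\lambda_0+\sum_{h\le j}\Big(W(h)-\mathbb E_B[W(h)\mid\text{past record},\iota_h]\Big).$$

This is a martingale under every $\pi$, and $\overline W\ge W\ge|Y|$. Therefore $(\overline W\mp Y)/(2\lambda_0)$ are nonnegative martingales starting at one.

Under $F^\pm$, a Byzantine client draws its next reply from the conditional law under $P_B$, reweighted by the ratio of successive values of $\overline W\mp Y$. This requires no knowledge of future instructions.

Let $Q^\pm$ be the law of the record of a client that is Byzantine with probability $\lambda_0$. Its density with respect to $P_B$ is

$$f^\pm=(1-\lambda_0)\Lambda_{F^\pm}(r)+\tfrac12\big(\overline W(r)\mp Y(r)\big).$$

By (a) and (b),

$$f^\pm\ge b,\qquad f^+-f^-=\eta\sum_{i<n}\big(D_i(r)-D_i(T_i)\big).\tag{8}$$

**Step 3: information per pull is small.** Let $R_i=\{T_i<r\}$. By (a), $|D_i|\le\Lambda_{U_i^++U_i^-}\le1/w_i$. Optional stopping and (3) give

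$$\mathbb E_B\big(D_i(r)-D_i(T_i)\big)^2\le\mathbb E_B[D_i(r)^2;R_i]\le\frac{(P_{U_i^+}+P_{U_i^-})(R_i)}{w_i}\le\frac{P_\circ(R_i)}{\gamma w_i}.$$

By (d) and (4),

$$\mathbb E_B\tau_r\ge t_{i+1}v_{i+1}P_\circ(\tau_r>t_{i+1})\ge\gamma\,t_{i+1}v_{i+1}P_\circ(R_i).$$

Bound the divergence by the $\chi^2$-divergence, and use (8), Cauchy–Schwarz and (a). This yields

$$\mathrm{KL}(Q^+\|Q^-)\le\frac{n^2\eta^2}{b\gamma^2A_*}\mathbb E_B\tau_r\le\psi\,(1-\lambda_0)\mathbb E_{F^+}\tau_r,\qquad\psi:=\frac{n^2\eta^2}{b^2\gamma^2A_*}.\tag{9}$$

The factor multiplying $\psi$ is this client's expected number of honest pulls.

**Step 4: many clients.** Let the protocol have sample complexity $N$. Make each client Byzantine independently with probability $\lambda_0$, running an independent copy of the attack above. Given the server's view, the next replies are independent and follow the conditional laws of $Q^\pm$.

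Let $\mathcal I_m$ be the sum over rounds of the divergences between the two conditional laws for client $m$. Put $\mathcal I=\sum_m\mathcal I_m$. Each term is known to the server before it receives the corresponding reply.

Fix the server's coins and the status and randomness of all clients other than $m$. The rest of the system is then an interrogation of $m$, so (9) applies.

Let $\mathcal G_m$ be the event that at most $\lambda M-1$ other clients are Byzantine. It implies Assumption 2. Let $\mathcal G$ be the event that at most $\lambda M-1$ clients in total are Byzantine. Then $\mathcal G\subseteq\mathcal G_m$ and $\mathbb P(\mathcal G)\ge1-\delta$. Under $F^+$,

$$\mathbb E[\mathcal I;\mathcal G]\le\sum_m\mathbb E[\mathcal I_m;\mathcal G_m]\le\psi\sum_m\mathbb E[\text{honest pulls of }m;\mathcal G_m]\le\psi N .$$

Abort the protocol before any round that would take $\mathcal I$ above $4\psi N$. By the chain rule, the two laws of the resulting view have divergence at most $4\psi N$.

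Consider the event that the protocol finishes and returns an arm that is $\beta$-optimal for $F^+$. Its probability is at least $1-2\delta-1/4\ge1/2$ under $F^+$, and at most $2\delta$ under $F^-$. By (1), $4\psi N\ge\frac12\log(1/(8\delta))$. ∎

### Proof of Theorem 4

Rescale so that $\sigma=1$. Constants below depend only on the fixed parameters.

**Upper bound.** Let $\ell=\log(1/\epsilon)$, $A=(C_0/\epsilon)^{1/(2r)}$, $t_j=\lceil A^{2j}\rceil$ and $q_{(j)}=A^{-(j-1)}$. A client pulls the two arms in pairs. Let $\overline X_t$ be the mean of its first $t$ reward differences, and put $h_t=2\sqrt{\log(2t_r^3)/t}$.

Let $\tau$ be the first $t$ with $|\overline X_t|>2h_t$, capped at $t_r$. When queried in round $j$, the client continues up to time $\min\{\tau,t_j\}$. On reaching $\tau$, it votes if $\overline X_\tau>0$.

Except with probability $t_r^{-2}$, every $\overline X_t$ with $t\le t_r$ lies within $h_t$ of the client's local gap. In that case $\overline X_\tau$ and $\overline X_{t_r}$ have the same sign. With $\Delta=\mu_1-\mu_2$, the voting probability therefore satisfies

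$$\Big|p-\Phi\Big(\Delta\big/\sqrt{2\sigma_c^2+2/t_r}\Big)\Big|\le t_r^{-2}.$$

Choose $C_0$ large. Then $\Delta\ge\omega_G+\epsilon$ implies $(1-\lambda)p\ge1/2+c\epsilon$. Likewise, $\Delta\le-\omega_G-\epsilon$ implies $(1-\lambda)(1-p)\ge1/2+c\epsilon$.

The density of $\overline X_t$ is bounded uniformly in $t$ and $\Delta$, so $\mathbb P(\tau>t)\le C\sqrt{\ell/t}$. Hence Lemma 1 applies with $\Gamma=C\sqrt\ell$. A choice $M=O(\sqrt\ell\,\epsilon^{-2}\log(2/\delta))$ makes $e_M<c\epsilon$. Returning arm 1 exactly when $S/(sM)>1/2$ is then PAC.

The expected number of pulls per client is at most $2\sum_jq_{(j)}\mathbb E\min\{\tau,t_j\}\le CA\sqrt\ell$. Multiplying by $M$ gives the upper bound.

**Lower bound.** Take global means $(\pm d,\mp d)$ with $d=\omega_G/2+\epsilon$. These instances conflict. Local means have the form $(\xi+\theta,\xi-\theta)$, where $\theta\sim F^\pm=\mathcal N(\pm d,\sigma_c^2/2)$ and $\xi\sim\mathcal N(0,\sigma_c^2/2)$ are independent. A client could generate $\xi$ from its own coins and add it to its rewards. It therefore suffices to treat local means $(\theta,-\theta)$.

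Here $p=\mathrm{TV}(F^+,F^-)=\omega+O(\epsilon)$. For small $\delta$, Lemma 2 gives $M\ge c\epsilon^{-2}\log(1/\delta)$. By Hoeffding's inequality, $\lambda_0=\lambda-C\epsilon$ satisfies the binomial condition of Lemma 3 when $C$ is large.

Choose $\eta=\Theta(\epsilon)$ so that $(1-\lambda_0)p\le\lambda_0+\eta/2$. The density of $(1-\lambda_0)(F^+-F^-)$ is odd, is positive for $\theta>0$, and is at least $c_1\theta$ on $[0,1]$. Set

$$n=r,\quad A=\Big(\frac{c_1}{4\eta}\Big)^{1/(2r)},\quad y_i=\frac{A^{-i}}2,\quad\gamma=\frac1{2(r+1)(r+4)},\quad t_i=\frac{\gamma^2}{y_i^2}.$$

Let $U_i^\pm$ be uniform on $\pm[y_i,2y_i]$, let $B$ be uniform on $[-1,1]$, and let $\circ$ be $\theta=0$. For small $\epsilon$ we have $A>2$, so the supports of the $U_i^\pm$ are disjoint. We check the four conditions.

- Condition (a) holds with a constant $b$ and $w_i=y_i/2$.
- Since $y_i^2\ge y_r^2=\eta/c_1$, the density $\eta/y_i$ of $\eta U_i^+$ is at most $c_1\theta$ on its support. Thus $\frac12\|H\|=(1-\lambda_0)p-(r+1)\eta\le\lambda_0-(r+\frac12)\eta$, which is (b).
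- Under $U_i^\pm$, each pull contributes divergence at most $2y_i^2$ relative to $\circ$. Pinsker's inequality gives (c).
- After $t\le t_i$ pulls with signed reward sum $\Sigma$, the likelihood ratio of $B$ to $\circ$ is $\int_0^1\cosh(\theta\Sigma)e^{-\theta^2t/2}d\theta\ge y_i/2$. The event $\{\tau>t_i\}$ is determined by the coins and the first $\lfloor t_i\rfloor$ pulls. So (d) holds with $v_i=y_i/2$.

Therefore $A_*=\gamma^2A/4$, and Lemma 3 gives $N_r\ge cA\epsilon^{-2}\log(1/\delta)$. ∎
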